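# Hyperbolic weights and edge-disjoint $S$-paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph with a set $S$ of $k$ terminals, a nonnegative integer weight $\mu$ on terminal pairs, and a nonnegative integer edge-cost $a$. The problem $\mu$-CEDP asks for edge-disjoint $S$-paths maximizing total weight minus total cost, and $\mu$-EDP is the case $a=0$. Hirai and Pap proved that both problems are solvable in polynomial time if $\mu$ satisfies a four-point condition, and are NP-hard otherwise. We ask what can be achieved when the condition fails by at most $\delta$. For metrics, this is Gromov hyperbolicity.

We give a deterministic polynomial time algorithm that loses $O(\delta\log\log k)$ per path against every solution. For $\delta\ge 12$ and large $k$, this worst-case bound is optimal up to a constant factor unless P = NP, already for a fixed metric and $a=0$. In particular, unless P = NP, the best approximation ratio of $\mu$-EDP over graph metrics with $\delta\le 12$ is $\Theta(\log\log k)$. For arbitrary metrics we give an $O(\log k)$-approximation for $\mu$-EDP, and prove NP-hardness of approximation within $(\log k)^c$ for some $c>0$.

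## 1 Introduction

Let $G=(V,E)$ be an undirected graph, and let $S\subseteq V$ be a set of $k\ge4$ *terminals*. An *$S$-path* is a simple path $P$ whose ends $s_P,t_P$ are distinct terminals. A *packing* is a set of edge-disjoint $S$-paths. Given a *weight* $\mu:\binom S2\to\mathbf Z_+$ and a cost $a:E\to\mathbf Z_+$, consider the problem

$$\mu\text{-CEDP:}\qquad \text{Maximize }\ w(\mathcal P):=\sum_{P\in\mathcal P}\bigl(\mu(s_P,t_P)-a(P)\bigr)\ \text{ over all packings }\mathcal P .$$

The case $a=0$ is called $\mu$-EDP, and its optimal value is denoted by $\mathrm{val}(\mu;G)$.

For constant $\mu$, these problems were solved by Mader [17] and Karzanov [15]. Hirai and Pap [14] determined all tractable weights. A weight is a *truncated tree metric* if it has the form

$$\mu(s,t)=\max\{\bar\mu(s,t)-r(s)-r(t),\,0\}$$

for a tree metric $\bar\mu$ and nonnegative *radii* $r$. They proved that $\mu$-CEDP is solvable in polynomial time for these weights, and that $\mu$-EDP is NP-hard for every other weight.

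Their hardness proof rests on a four-point condition, which suggests a way to measure how far a weight is from being tractable. Define the *defect* $\delta(\mu)$ as the least $\delta\ge0$ such that

$$(1.1)\qquad \mu(s,t)+\mu(u,v)\le\max\{\mu(s,t),\ \mu(u,v),\ \mu(s,u)+\mu(t,v),\ \mu(s,v)+\mu(t,u)\}+\delta$$

for all distinct $s,t,u,v\in S$. By [14, Theorem 5.1], the weights of defect zero are exactly the truncated tree metrics. If $\mu$ is a metric, the first two terms of the maximum are redundant, and $\delta(\mu)$ is twice Gromov's hyperbolicity constant [12].

*How much must an efficient algorithm lose when the defect is small but positive?* To our knowledge this question has not been studied. Two paths meeting at a node can be reconnected, or one of them dropped, at a loss of at most $\delta$ in weight. One might therefore hope to lose $O(\delta)$ per path. For metrics, Gromov's tree approximation gives $O(\delta\log k)$. The answer lies strictly between these bounds.

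**Theorem 1.1.** *There is a deterministic polynomial time algorithm that, given $G$, $S$, $a$ and any weight $\mu$, finds a packing $\mathcal Q$ such that*

$$(1.2)\qquad w(\mathcal Q)\ge w(\mathcal P)-\delta(\mu)\,(2\log\log k+30)\,|\mathcal P|\qquad\text{for every packing }\mathcal P .$$

Our main result is the matching lower bound. A *graph metric* is the shortest path metric of a connected unweighted graph with node set $S$. This graph is unrelated to $G$.

**Theorem 1.2.** *There is a constant $c>0$ such that the following hold for all sufficiently large $k$.*

1. *There is a graph metric $\mu$ on at most $k$ terminals, with $\delta(\mu)\le12$, for which $\mu$-EDP is NP-hard to approximate within a factor $c\log\log k$. It is also NP-hard to find a packing $\mathcal Q$ with $w(\mathcal Q)\ge w(\mathcal P)-c(\log\log k)|\mathcal P|$ for an optimal packing $\mathcal P$.*
2. *There is a metric $\mu_0$ on at most $k$ terminals for which $\mu_0$-EDP is NP-hard to approximate within a factor $(\log k)^c$.*

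As in [14], these weights are fixed and only $G$ is the input. Multiplying $\mu$ by $\lfloor\delta/12\rfloor$ shows that, for each $\delta\ge12$, the loss in (1.2) is optimal up to a constant factor over weights of defect at most $\delta$, unless P = NP.

**Stability of the four-point characterization.** Theorem 1.1 follows from a structural statement, which needs no triangle inequality.

**Theorem 1.3.** *For every weight $\mu$, one can compute in polynomial time a list of at most $6k^2$ truncated tree metrics, each at most $\mu$, whose average is at least $\mu-\delta(\mu)(2\log\log k+30)$ on every pair.*

**Application: approximation ratios.** For general weights, $\mu$-EDP has an $O(\sqrt{|V|})$-approximation [4]. For a graph metric that embeds into a tree with distortion $\alpha^*$, Hirai and Pap obtained the ratio $6\alpha^*$ [14, Corollary 1.4]. Here $\alpha^*$ can be of order $k$, and Gromov's approximation bounds it by $O(1+\delta(\mu)\log k)$. We improve the dependence on $k$ exponentially in both bounds.

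**Corollary 1.4.** *The problem $\mu$-EDP has deterministic polynomial time approximation algorithms with ratio*

1. *$1+\delta(\mu)(2\log\log k+30)$, if $\mu\ge1$ on all pairs, and in particular if $\mu$ is a graph metric;*
2. *$O(\log k)$, if $\mu$ is a metric.*

**Related work.** Hyperbolic metrics can be approximated by trees with an average error independent of $k$; see Yim [21]. This does not suffice here, because the optimizer may select exactly the pairs that the tree overestimates. Hirai and Pap likewise note that the usual probabilistic tree embeddings do not apply to their maximization problem. We use the *maximum gradient embeddings* of Mendel and Naor [18], which control all pairs at one terminal simultaneously. Our upper bounds combine these embeddings with the algorithm of [14] and Gromov's visual metric.

Strong inapproximability results are known for prescribed terminal pairs [1, 5]. There a path with the wrong ends earns nothing, whereas under a graph metric every $S$-path earns something. From Andrews and Zhang [1] we take the idea of encoding stable sets by canonical paths and controlling the other paths by high girth. The new ingredient is a small fixed metric under which those other paths earn little.

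**Organization.** Section 2 outlines the arguments, and Section 3 collects the tools. Section 4 proves Theorems 1.3 and 1.1 and Corollary 1.4. Section 5 proves Theorem 1.2. Section 6 treats integrality gaps and open problems.

**Notation.** Logarithms have base 2. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. An *ultrametric* is a metric $U$ with $U(s,t)\le\max\{U(s,u),U(u,t)\}$; every ultrametric is a tree metric. The maximum size of a stable set in a graph $B$ is denoted by $\alpha(B)$.

## 2 High-level idea

Up to terms depending on one terminal only, a weight of defect $\delta$ behaves like $2\delta\log d$ for a metric $d$. If $d$ is replaced by an ultrametric $U\ge d$, the weight becomes tractable, but it may now be too large. We correct this by giving each terminal a radius proportional to the logarithm of its worst stretch $U/d$. The worst stretch at a terminal is typically $O(\log k)$, so the average radius is $O(\delta\log\log k)$.

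For the lower bound we reverse this logarithm. It suffices to create a gap of order $T$ using a metric on $2^{T^{O(1)}}$ points. Our terminals form a discrete torus, and each intended path takes $T$ steps in a single direction. Different directions are nearly orthogonal. Intended paths share edges according to a hard instance of the stable set problem.

If all stable sets are small, then most paths of a packing must change direction frequently. By high girth, a short path never returns to an earlier direction. Its steps therefore do not add up, and its ends are close.

## 3 Preliminaries

### 3.1 Two known results

**Theorem 3.1** (Hirai and Pap [14, Theorem 1.1, Corollaries 1.2 and 5.7, Section 5.1]). *Given $G$, $S$, $a$ and an integer-valued truncated tree metric $\mu$, an optimal solution of $\mu$-CEDP can be found in polynomial time.*

**Lemma 3.2** (Frink [11]). *Let $\rho:S\times S\to\mathbf R_+$ be symmetric and vanish exactly on the diagonal. Suppose that $\rho(s,t)\le2\max\{\rho(s,u),\rho(u,t)\}$ for all $s,t,u$. Then the shortest path metric $d$ of the complete graph with lengths $\rho$ satisfies $\rho/4\le d\le\rho$.*

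### 3.2 Ultrametrics with small stretch at each terminal

Let $d$ be a metric on $S$ that is positive on distinct pairs. For an ultrametric $U\ge d$, put

$$L_U(s):=\max_{t\ne s}\frac{U(s,t)}{d(s,t)}.$$

For a random ultrametric, the following tail bound is due to Mendel and Naor [18], building on [3, 8]. We prove a deterministic version. The records in the proof are the least-element lists of [6, 16].

**Lemma 3.3.** *For $k\ge2$, one can compute in polynomial time a list of at most $6k^2$ ultrametrics $U\ge d$, whose nonzero values are powers of two, such that a uniformly chosen member satisfies*

$$\Pr[L_U(s)>x]\le \frac{384\log k}{x}\qquad(s\in S,\ x>0).$$

*The distances may be given as sums of powers of two, encoded by their exponents.*

*Proof.* For each $s$, rank the terminals by nondecreasing distance from $s$. Given an ordering $\pi$ of $S$, call $u$ a *record* of $s$ if $u$ precedes in $\pi$ every terminal that $s$ ranks before $u$.

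We first build $\pi$ from left to right so that all terminals have few records. Let $m_s$ be the number of records of $s$ chosen so far. Let $n_s$ be the number of terminals that $s$ ranks before all chosen ones. The potential

$$\sum_{s\in S}2^{m_s}(n_s+1)$$

starts at $k(k+1)$. Choosing next the terminal of rank $j\le n_s$ changes the term of $s$ to $2^{m_s+1}j$, and any other choice leaves it unchanged. On average over the unchosen terminals, each term is therefore unchanged. So we can always choose without increasing the potential. At the end $2^{m_s}\le2k^2$, and $s$ has at most $2\log k$ records other than itself.

For $\beta\in[1,2)$ and $j\in\mathbf Z$, let $c_j(s)$ be the first terminal in $\pi$ at distance at most $\beta2^j$ from $s$. For $s\ne t$, define $U_\beta(s,t):=2^{j+3}$, where $j$ is the largest integer with $c_j(s)\ne c_j(t)$. This is an ultrametric. Since $c_{j+1}(s)=c_{j+1}(t)$, we have $d(s,t)\le2\beta2^{j+1}\le U_\beta(s,t)$.

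Call the numbers $2^{-j}d(s,u)$ lying in $(1/2,5/2)$ the *critical values* of the pair $s,u$. Each pair has at most three. Let $N$ be the power of two with $3k^2\le N<6k^2$. From the numbers $\beta=1+i/N$ $(0\le i<N)$, discard those at distance less than $1/(2N)$ from a critical value. Each critical value discards at most one, so at least $N/2$ remain. Our list consists of the corresponding $U_\beta$.

We may assume $x\ge16$. Put $\eta:=8/x$, and suppose $L_{U_\beta}(s)>x$. Then there are $t,j$ with $c_j(s)\ne c_j(t)$ and $d(s,t)<\eta2^j$. Let $u$ be the first terminal in $\pi$ with $d(s,u)<(\beta+\eta)2^j$; it is a record of $s$. If $d(s,u)\le(\beta-\eta)2^j$, then $c_j(s)=u=c_j(t)$, a contradiction. Hence $u\neq s$, and $\beta$ is at distance less than $\eta$ from a critical value of $s,u$.

At most $6\log k$ critical values arise in this way for $s$. For each of them, the number of remaining $\beta$ at distance less than $\eta$ is zero if $\eta\le1/(2N)$, and at most $2\eta N+1\le4\eta N$ otherwise. The probability is thus at most $48\eta\log k=384(\log k)/x$.

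Finally, $c_j(s)$ changes only when $\beta2^j$ passes a distance from $s$, so polynomially many $j$ matter. All comparisons are between sums of polynomially many powers of two, and can be made on the lists of exponents. $\square$

### 3.3 Stable sets

**Lemma 3.4.** *There is an integer $C_0\ge2$ with the following property. Fix an integer $T\ge2$, and put $\Delta:=T^{C_0}$. Given a graph $B$ with all degrees less than $\Delta$ and a partition of $V(B)$ into $n$ cliques, it is NP-hard to distinguish $\alpha(B)=n$ from $\alpha(B)\le n/T$.*

*Proof.* We use the standard consequence of the PCP theorem [2] and parallel repetition [20]; see [9]. An instance of label cover with parameter $\ell$ is a bipartite graph with degrees $3^\ell$ on the left and $5^\ell$ on the right. Left nodes have $7^\ell$ labels and right nodes have $2^\ell$ labels. Each edge prescribes the label of its right end as a function of the label of its left end. There is a constant $\gamma>0$ such that, for every fixed $\ell$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $2^{-\gamma\ell}$ can.

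Following [10], let $B$ have a node for each edge and each satisfying labeling of its two ends. Join two nodes if they give different labels to a common end. Each edge yields a clique, and $\alpha(B)$ is the maximum number of edges that can be satisfied together. All degrees are less than $(3^\ell+5^\ell)7^\ell\le56^\ell$. Take $\ell=\lceil(\log T)/\gamma\rceil$. $\square$

## 4 Approximation by truncated tree metrics

Write $\delta=\delta(\mu)$, which is an integer. If $\delta=0$, the list consisting of $\mu$ alone proves Theorem 1.3. So we assume $\delta\ge1$ in Sections 4.1 and 4.2.

### 4.1 From four points to three

For a metric one would use Gromov products at a base point. A general weight may vanish on many pairs, so we use eccentricities instead. Put $\mu(s,s):=0$, and define

$$h(s):=\max_{t\in S}\mu(s,t),\qquad g(s,t):=h(s)+h(t)-\mu(s,t).$$

**Lemma 4.1.** *For all $s,t,u\in S$, we have $g(s,t)\ge\min\{h(s)+h(t),\ g(s,u),\ g(u,t)\}-\delta$.*

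*Proof.* This is trivial unless $s,t,u$ are distinct. Take $v\ne u$ with $\mu(u,v)=h(u)$. We claim that

$$\mu(s,t)+h(u)\le\max\{h(u),\ \mu(s,u)+h(t),\ \mu(t,u)+h(s)\}+\delta .$$

If $v\in\{s,t\}$, this follows from $\mu(s,t)\le\min\{h(s),h(t)\}$. Otherwise it follows from (1.1), since $\mu(s,t),\mu(t,v)\le h(t)$ and $\mu(s,v)\le h(s)$. Now subtract both sides from $h(s)+h(t)+h(u)$. $\square$

The *width* of a sequence $x_0,\dots,x_\ell$ of terminals is $\min_i g(x_{i-1},x_i)$. For $s\ne t$, let $\hat g(s,t)$ be the maximum width of a sequence from $s$ to $t$ with one or two steps. Put

$$\nu(s,t):=h(s)+h(t)-\hat g(s,t).$$

**Lemma 4.2.**

1. *$\nu^+\le\mu\le\nu^++\delta$.*
2. *$\hat g(s,t)\ge\min\{\hat g(s,u),\hat g(u,t)\}-2\delta$ for distinct $s,t,u$.*

*Proof.* (1) From $\hat g\ge g$ we get $\nu\le\mu$, and hence $\nu^+\le\mu$. Lemma 4.1 gives $g(s,t)\ge\min\{h(s)+h(t),\hat g(s,t)\}-\delta$, which is the second inequality.

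(2) Let $x_0,x_1,x_2,x_3$ have width at least $\theta$. Then $h(x_0)+h(x_1)\ge\theta$ and $h(x_2)+h(x_3)\ge\theta$. Hence $h(x_0)+h(x_2)\ge\theta$ or $h(x_1)+h(x_3)\ge\theta$. By Lemma 4.1, deleting $x_1$ or $x_2$, respectively, leaves a sequence of width at least $\theta-\delta$.

Concatenate optimal sequences from $s$ to $u$ and from $u$ to $t$. The result has at most four steps, and at most two such deletions reduce it to two steps. $\square$

### 4.2 Proof of Theorem 1.3

Define $\rho(s,t):=2^{-\lceil\hat g(s,t)/(2\delta)\rceil}$ for $s\ne t$, and $\rho(s,s):=0$. By Lemma 4.2 (2), we can apply Lemma 3.2. The resulting metric $d$ satisfies

$$(4.1)\qquad -\hat g(s,t)-6\delta\le2\delta\log d(s,t)\le-\hat g(s,t)\qquad(s\ne t).$$

Each value of $d$ is a sum of fewer than $k$ powers of two, so the list of Lemma 3.3 can be computed in polynomial time. For each member $U$, define

$$r_U(s):=\delta\lceil\log L_U(s)\rceil,\qquad \mu_U(s,t):=\bigl(h(s)+h(t)+2\delta\log U(s,t)-r_U(s)-r_U(t)\bigr)^+ .$$

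The weight $\mu_U$ is an integer-valued truncated tree metric. Indeed, take an integer $b\ge0$ such that $2\delta\log U+2b$ is positive on all distinct pairs. This function is an ultrametric. Adding $h(s)+h(t)$ amounts to attaching pendant edges, so the sum is a tree metric. Its truncation by the radii $r_U+b$ is $\mu_U$.

We have $U(s,t)\le L_U(s)d(s,t)$ and $U(s,t)\le L_U(t)d(s,t)$. Therefore

$$2\delta\log U(s,t)-r_U(s)-r_U(t)\le2\delta\log d(s,t).$$

By (4.1) and Lemma 4.2 (1), this gives $\mu_U\le\nu^+\le\mu$. In the other direction, $U\ge d$ gives

$$(4.2)\qquad \mu_U(s,t)\ge\nu^+(s,t)-6\delta-r_U(s)-r_U(t)\ge\mu(s,t)-7\delta-r_U(s)-r_U(t).$$

It remains to average the radii. With $A:=384\log k$, Lemma 3.3 yields

$$\mathbf E[\log L_U(s)]\le\log A+\int_{\log A}^\infty A2^{-y}\,dy=\log A+\log e\le\log\log k+10.1 .$$

Thus $\mathbf E[r_U(s)]\le\delta(\log\log k+11.1)$, and (4.2) completes the proof. $\square$

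### 4.3 Proofs of Theorem 1.1 and Corollary 1.4

*Proof of Theorem 1.1.* Solve $\mu'$-CEDP by Theorem 3.1 for each $\mu'$ in the list of Theorem 1.3. Let $\mathcal Q$ be the solution with the largest value of $w$. Since $\mu'\le\mu$, every packing $\mathcal P$ satisfies

$$w(\mathcal Q)\ge\sum_{P\in\mathcal P}\bigl(\mu'(s_P,t_P)-a(P)\bigr).$$

Averaging over the list gives (1.2). $\square$

*Proof of Corollary 1.4.* (1) Let $\mathcal P$ be optimal, and let $\mathcal Q$ be as above. Compute a packing $\mathcal Q'$ of maximum cardinality by applying Theorem 3.1 to the all-one weight. Then $w(\mathcal Q')\ge|\mathcal P|$. By (1.2), the better of $\mathcal Q$ and $\mathcal Q'$ has the stated ratio.

(2) We may assume $\mu\neq0$. Apply Lemma 3.3 to $d=\mu$, treating terminals at distance zero as one point. Put $x:=1536\log k$, and call $s$ *good* for $U$ if $L_U(s)\le x$. Let $U'$ equal $U$ on pairs of good terminals and zero elsewhere. This is a truncated tree metric, as one sees by giving large radii to the other terminals.

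We have $U'\le x\mu$. Any two terminals are both good with probability at least $1/2$, so $\mathbf E[U']\ge\mu/2$. Hence the best of the optimal solutions for the weights $U'$ is a $2x$-approximation. $\square$

## 5 NP-hardness

Both parts of Theorem 1.2 come from one gap statement.

**Proposition 5.1.** *There is a constant $C$ with the following property. For every integer $T\ge2$, there is a metric $\mu_0$ on a set $X$ with $\log|X|\le T^C$, taking values in $[T]$ on distinct pairs, for which the following problem is NP-hard. Given a graph $G$ whose terminal set $X$ has degree sum $2M>0$, distinguish between:*

- *(Y) there is a packing of $M$ paths, each of weight $T$;*
- *(N) $\mathrm{val}(\mu_0;G)\le5M$.*

We derive Theorem 1.2 in Section 5.1, and prove the proposition in Sections 5.2–5.5.

### 5.1 Proof of Theorem 1.2

Take $T:=\lfloor(\log k)^{1/(C+1)}\rfloor$. Proposition 5.1 gives the gap $T/5$ for $\mu_0$-EDP, which proves (2).

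For (1), we use a finite part of the combinatorial horoball of Groves and Manning [13]. Let $S:=X\times\{0,1,\dots,\lceil\log T\rceil\}$, so that $|S|\le2^{T^{C+1}}\le k$. Join $(x,i)$ to $(x,i+1)$. Join $(x,i)$ to $(y,i)$ by a *horizontal* edge if $0<\mu_0(x,y)\le2^i$. Let $\mu$ be the metric of this graph.

For distinct $s=(x,i)$ and $t=(y,j)$, put

$$D(s,t):=\max\{\mu_0(x,y),2^i,2^j\},\qquad\varphi(s,t):=2\log D(s,t)-i-j .$$

We claim that

$$(5.1)\qquad\varphi-1\le\mu\le\varphi+3 .$$

For the upper bound, climb to height $\lceil\log D(s,t)\rceil$, use at most one horizontal edge, and descend. For the lower bound, consider an $(s,t)$-path with greatest height $\ell$ and with $p$ horizontal edges. Its length is at least $2\ell-i-j+p$, while $D(s,t)\le\max\{p,1\}2^\ell$. Now use $2\log\max\{p,1\}\le p+1$.

Let $s,t,u,v$ be distinct. By symmetry, assume that $D(s,u)$ is the least of $D(s,u)$, $D(s,v)$, $D(t,u)$, $D(t,v)$. Since $D$ satisfies the triangle inequality, $D(s,t)\le2D(t,u)$ and $D(u,v)\le2D(s,v)$. Hence

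$$\varphi(s,t)+\varphi(u,v)\le\varphi(t,u)+\varphi(s,v)+4,$$

and (5.1) gives $\delta(\mu)\le12$.

Identify $X$ with $X\times\{0\}$, and add the other terminals to $G$ as isolated nodes. In case (Y), (5.1) gives $\mathrm{val}(\mu;G)\ge(2\log T-1)M$. On $X$ we have $\mu\le2\lceil\log\mu_0\rceil+1\le2\mu_0$, so $\mathrm{val}(\mu;G)\le10M$ in case (N). Every packing has at most $M$ paths, and $\log T=\Theta(\log\log k)$. Both assertions of (1) follow. $\square$

### 5.2 The metric

Fix $T$, and let $\Delta$ be as in Lemma 3.4. Define

$$\epsilon:=\frac1{\Delta T},\quad \kappa:=\frac{16}{\epsilon^2},\quad J:=2\Delta^2,\quad R:=2\Delta^2T^2\kappa,\quad N:=4(2\kappa JT)^R,\quad m:=5R^2\lceil\log N\rceil .$$

The number $N$ is exponentially large, but $m=T^{O(1)}$. The objects of this subsection depend only on $T$. Their existence therefore suffices for a deterministic reduction.

**Lemma 5.2.** *There is a digraph $Z$ on $[N]$, with arcs colored by $[J]\times[T-1]$, such that:*

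1. *each color has at most $\kappa N$ arcs;*
2. *for any $W,W'\subseteq[N]$ of size at least $\epsilon N$, there is an arc of each color from $W$ to $W'$;*
3. *the underlying undirected multigraph has no cycle of length at most $R$, and in particular no loops or parallel edges.*

*Proof.* We use the deletion method of Erdős [7]. For each color, draw $\kappa N$ arcs independently and uniformly from $[N]^2$.

For a fixed color and fixed $W,W'$, the expected number of arcs from $W$ to $W'$ is at least $16N$. By the Chernoff bound, there are fewer than $8N$ with probability at most $e^{-2N}$. The probability that this happens for some color and some $W,W'$ is at most $JT4^Ne^{-2N}<1/2$.

The expected number of cycles of length $\ell$ is at most $(2\kappa JTN)^\ell N^{-\ell}$. The sum over $\ell\le R$ is at most $N/2$. So with probability at least $1/2$ there are at most $N$ such cycles. Take an outcome with both properties, and delete one arc from each of these cycles. $\square$

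Next choose vectors $v_1,\dots,v_N\in\{-1,1\}^m$ with

$$(5.2)\qquad|\langle v_i,v_j\rangle|\le m/R\qquad(i\ne j).$$

Random vectors will do: by Hoeffding's inequality, a given pair fails with probability at most $2e^{-m/(2R^2)}\le2N^{-2}$. Such vectors are used in a similar way in deterministic sketching [19].

Let $X:=(\mathbf Z/2Tm\mathbf Z)^m$. For a residue $z$ modulo $2Tm$, let $|z|\in\{0,\dots,Tm\}$ be the least absolute value of a representative. For distinct $x,y\in X$, define

$$\mu_0(x,y):=\max\Bigl\{1,\ \max_{i\in[N]}\Bigl\lceil\frac{|\langle v_i,x-y\rangle|}{m}\Bigr\rceil\Bigr\}.$$

Rounding up and taking maxima preserve the triangle inequality. So $\mu_0$ is a metric with values in $[T]$. Moreover $\log|X|=m\log(2Tm)=T^{O(1)}$, and

$$(5.3)\qquad\mu_0(x,x+Tv_i)=T\qquad(x\in X,\ i\in[N]).$$

### 5.3 The graph

Let $B$ be an instance of Lemma 3.4. By a *clique* we mean one of the $n$ cliques of the given partition. Each clique has at most $\Delta$ nodes and meets fewer than $\Delta^2$ edges. So we can greedily color the edges of $B$ by $[J]$ so that distinct edges meeting a common clique have distinct colors. Orient the edges of $B$ arbitrarily.

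We construct $G$ in three steps.

**Gates.** Take an edge $(b,b')$ of $B$, say of color $j$. Take $t\in[T-1]$, an arc $(i,i')$ of $Z$ of color $(j,t)$, and $y\in X$. For each such choice, create an edge on two new nodes, called a *gate*. Assign it to the two tuples $(b,i,t,y)$ and $(b',i',t,y)$.

**Pieces.** For each tuple $(b,i,t,y)\in V(B)\times[N]\times[T-1]\times X$, create a path $Q(b,i,t,y)$, called a *piece*. It starts at a new node, traverses the gates assigned to the tuple in an arbitrary order, and ends at a new node. New edges make all the connections, so a piece with $q$ gates has $q+1$ other edges. Each end of a gate has degree three.

**Bundles.** For each clique $K$, each $i\in[N]$ and each $x\in X$, create two new nodes, called *poles*. Join the first pole to the terminal $x$, and the second to the terminal $x+Tv_i$. For each $b\in K$, use $T$ new edges to connect in series the first pole, the pieces

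$$Q(b,i,1,x+v_i),\ Q(b,i,2,x+2v_i),\ \dots,\ Q(b,i,T-1,x+(T-1)v_i),$$

and the second pole. The resulting path between the poles is a *line*. The union of these $|K|$ lines is the *bundle* $(K,i,x)$, and $i$ is its *direction*.

Every piece lies in exactly one line. Since $Z$ has no loops, the two lines through a gate lie in bundles of different directions. Hence the lines of one bundle share only their poles. Distinct bundles share only gates and their ends.

In the bundle $(K,i,x)$, give the poles the *levels* $0$ and $T$, and give the nodes of the $t$-th piece of each line the level $t$. A node of level $t$ has the *position* $x+tv_i$. The ends of a gate receive the same position from both bundles. The position of a pole is the terminal adjacent to it.

There are $M:=nN|X|$ bundles, so the terminals have degree sum $2M$. There are at most $\Delta M$ lines and at most $\Delta^2T\kappa M/2$ gates. Counting three edges for each gate, fewer than $2T$ further edges for each line, and the terminal edges, we get

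$$(5.4)\qquad|E(G)|\le\tfrac32\Delta^2T\kappa M+2\Delta TM+2M\le RM/T .$$

For fixed $T$, the construction takes polynomial time.

### 5.4 Short paths

For a path $P$, let $\sigma(P)$ be the number of pieces entirely contained in $P$.

**Lemma 5.3.** *Let $P$ be an $X$-path with at most $R$ edges and with no terminal in its interior. Then $\mu_0(s_P,t_P)\le\sigma(P)+2$.*

*Proof.* If $P$ contains a line, then $\sigma(P)\ge T-1$ and we are done. So assume that it contains no line.

Delete the first and last edges of $P$, leaving a path between two poles. Cut this path just before each non-gate edge whose bundle differs from that of the previous non-gate edge. We obtain subpaths $P_1,\dots,P_p$, each beginning with a non-gate edge.

Gates are node-disjoint. So each gate on $P_q$ follows a non-gate edge, and belongs to the bundle of that edge. Thus $P_q$ lies in a single bundle $\Theta_q$; let $i_q$ be its direction. The common node of $P_q$ and $P_{q+1}$ is an end of a gate $e_q$ shared by $\Theta_q$ and $\Theta_{q+1}$. The arc $z_q$ of $Z$ that defines $e_q$ joins $i_q$ and $i_{q+1}$.

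We claim that

$$(5.5)\qquad i_1,\dots,i_p\ \text{ are distinct.}$$

A bundle $(K,i,x)$ contains at most one gate defined by a given arc. Indeed, if the arc has color $(j,t)$, then $j$ determines the edge of $B$ meeting $K$, and $t$ determines the position $x+tv_i$.

Suppose that $z_{q-1}=z_q$. Then $e_{q-1}=e_q$, and $P_q$ joins the two ends of this gate. As $P_q$ is simple and begins with a non-gate edge, it avoids $e_q$. Hence $P_q+e_q$ is a cycle in $\Theta_q$. Such a cycle is the union of two lines, and only one of them contains $e_q$. The other lies in $P$, contrary to our assumption.

So $i_1,z_1,i_2,\dots,i_p$ is a walk in the underlying graph of $Z$ that has fewer than $R$ steps and never uses the same edge twice in a row. A repeated node would give a cycle excluded by Lemma 5.2 (3). This proves (5.5).

Let $\ell_q$ be the level of the last node of $P_q$ minus the level of its first node. Adding the changes of position, we get

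$$t_P-s_P=\sum_{q=1}^p\ell_qv_{i_q}\qquad\text{in }X .$$

An edge changes the level by at most one, so $\sum_q|\ell_q|\le R$. For each level strictly between the levels of its ends, $P_q$ contains a whole piece of that level. Hence $|\ell_q|\le\sigma(P)+1$.

Fix $i\in[N]$. By (5.5), at most one $q$ has $i_q=i$. Thus (5.2) gives

$$|\langle v_i,t_P-s_P\rangle|\le(\sigma(P)+1)\,m+R\cdot\frac mR=(\sigma(P)+2)\,m .$$

The lemma follows from the definition of $\mu_0$. $\square$

### 5.5 Proof of Proposition 5.1

Suppose that $\alpha(B)=n$, and take a stable set with one node in each clique. In every bundle, take the line of the chosen node together with the two terminal edges. Two lines share a gate only if their nodes are adjacent in $B$. So these $M$ paths are edge-disjoint, and (5.3) gives (Y).

Suppose that $\alpha(B)\le n/T$, and let $\mathcal P$ be an optimal packing for $\mu_0$. By the triangle inequality, splitting a path at an interior terminal does not decrease the weight. So we may assume that no path has a terminal in its interior.

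We first bound the number of pieces contained in paths of $\mathcal P$. Two such pieces cannot share a gate. They cannot lie in different paths, by edge-disjointness. They cannot lie in the same path, since their union has a node of degree three.

Fix $t$ and $y$. For $b\in V(B)$, let $W_b$ be the set of $i$ such that $Q(b,i,t,y)$ is contained in a path of $\mathcal P$. By Lemma 5.2 (2), the nodes $b$ with $|W_b|\ge\epsilon N$ form a stable set of $B$. Therefore

$$\sum_{b\in V(B)}|W_b|\le\frac nT\cdot N+n\Delta\cdot\epsilon N=\frac{2nN}T .$$

Summing over $t$ and $y$ gives $\sum_{P\in\mathcal P}\sigma(P)\le2M$.

Since $|\mathcal P|\le M$, Lemma 5.3 shows that the paths with at most $R$ edges have total weight at most $4M$. By (5.4), there are at most $M/T$ longer paths, and each has weight at most $T$. Hence $\mathrm{val}(\mu_0;G)\le5M$, which is (N). Lemma 3.4 completes the proof. $\square$

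## 6 Concluding remarks

### 6.1 Integrality gap of the inner-odd-join relaxation

An *inner-odd-join* is an edge set whose deletion makes all nonterminal degrees even. The LP-relaxation of Hirai and Pap chooses a convex combination $\xi$ of inner-odd-joins and a fractional multiflow under the capacities $1-\xi$. They ask how its integrality gap depends on $\mu$ [14, Section 6.3]. For $a=0$, our arguments give the following bounds, with no complexity assumption.

**Proposition 6.1.** *For large $k$, the worst integrality gap of this relaxation over metrics on at most $k$ terminals lies between $(\log k)^{\Omega(1)}$ and $O(\log k)$. Over graph metrics of defect at most $12$, it is $\Omega(\log\log k)$.*

*Proof.* Symmetric difference with an $S$-path permutes the inner-odd-joins. So their uniform average $\xi$ equals $1/2$ on every edge lying on an $S$-path. Hence half of any fractional multiflow under unit capacities is feasible for the relaxation.

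For the lower bounds, apply Section 5 to the complete graph $B$ on $2T$ nodes, partitioned into $n=T$ pairs. Then $\alpha(B)=n/T$, so (N) holds. Sending $1/2$ along each line and its terminal edges gives a fractional multiflow of weight $TM$. The gap is thus at least $T/10$ for $\mu_0$, and at least $(2\log T-1)/20$ for the graph metric of Section 5.1.

For the upper bound, consider the weights $U'$ in the proof of Corollary 1.4 (2). When only the good terminals are regarded as terminals, $U'$ is a tree metric, and the relaxation is exact [14, Theorem 4.10]. So $\mathrm{val}(U';G)$ is at least half the fractional multiflow optimum for $U'$. Since $U'\le x\mu$ and $\mathbf E[U']\ge\mu/2$, the fractional multiflow optimum for $\mu$ is at most $4x\,\mathrm{val}(\mu;G)$, where $x=O(\log k)$. This optimum bounds the value of the relaxation. $\square$

### 6.2 General metrics

We have not determined the exponent of $\log k$ in the approximability of $\mu$-EDP for general metrics. The logarithm in Section 5.1 turns this uncertainty into a constant factor, which is why the hyperbolic bound is tight. Is there an $O(\sqrt{\log k})$-approximation for every metric?

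### 6.3 Fixed dimension

The hard metrics come from tori whose dimension grows with $k$. If the terminals are points of the hyperbolic plane and $\mu$ is their rounded distance, Theorem 1.1 still gives a loss of $O(\log\log k)$ per path. We do not know whether a constant loss is achievable in this case.
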